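# SECOND-ORDER CONDITIONS FOR OPTIMAL CONTROL PROBLEMS WITH NONCONVEX SET-VALUED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Páles and Zeidan proved second-order necessary conditions for control problems with endpoint, mixed, and pure state inclusions into convex sets, under a strong normality condition. We extend their theorem to closed nonconvex sets. Strong normality is replaced by a uniform error bound, and the state constraint sets satisfy an interior cone condition. The second-order inequality requires lower bounds on the curvature terms. These hold automatically in the earlier setting and, for the endpoint and mixed constraints, for finite unions of polyhedra; none is needed for a pure control constraint. Control variations may be square integrable. They may also satisfy the mixed constraint to second order only in the mean, provided the necessary corrections create no atom at a contact time of the state constraint. This produces an additional measure term.

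**Key words.** second-order optimality conditions, nonconvex set-valued constraints, complementarity constraints, lower support function, error bound

**AMS subject classifications.** 49K15, 49J53

## 1. Introduction

We study the problem

$$(\mathcal{CP})\qquad \text{Minimize } \ell[x]\quad\text{subject to}\quad\begin{cases}a[x]\in R,\\ \dot x(t)=f(t,x(t),u(t))&\text{for a.e. }t\in[0,1],\\ g(t,x(t),u(t))\in Q(t)&\text{for a.e. }t\in[0,1],\\ k(t,x(t))\in S(t)&\text{for all }t\in[0,1].\end{cases}$$

Here $x:[0,1]\to\mathbb R^n$ is absolutely continuous, $u:[0,1]\to\mathbb R^m$ is bounded and measurable, and $\ell[x]$, $a[x]$ stand for $\ell(x(0),x(1))$, $a(x(0),x(1))$. The sets $R$, $Q(t)$, $S(t)$ are closed subsets of Euclidean spaces. Equality constraints correspond to factors $\{0\}$ of $R$ and $Q(t)$.

Since the work of Kawasaki [Kaw88] and Cominetti [Com90], second-order conditions for convex inclusions have been known to contain a curvature term. Páles and Zeidan [PZ03, Theorem 4.1] obtained such conditions for weak local minima of $(\mathcal{CP})$ and expressed this term through the data. Apart from the equality factors, their sets are convex with interior points, and their mixed constraint is strongly normal.

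Nonconvex control sets were later treated by Hoehener [Hoe12], Frankowska and Osmolovskii [FO18], and Ioffe [Iof20]. In these papers the control set does not depend on the state. Mixed constraints appear in [Osm12] and [BDP14], where they are smooth inequalities or equations subject to a qualification condition. For mixed constraints given by closed sets, Clarke and de Pinho [CdP10] and Li and Ye [LY16] proved first-order conditions. For finite-dimensional programs with nonconvex sets, Gfrerer, Ye, and Zhou [GYZ22] proved second-order conditions by means of a lower generalized support function. We know of no published second-order rule for $(\mathcal{CP})$ with general nonconvex mixed constraints.

Theorem 4.2 is such a rule. It contains [PZ03, Theorem 4.1] and extends it as follows.

- The sets $R$ and $Q(t)$ need only be closed, and $S(t)$ needs only an interior cone condition. The second-order inequality requires lower bounds on the curvature terms, which hold automatically in the setting of [PZ03].
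- Strong normality is weakened to an error bound. The multiplier of the mixed constraint is still an integrable function.
- Control variations may be unbounded. The mixed constraint has to hold to second order only in the mean, subject to a compatibility condition with the state constraint.
- The same multipliers satisfy the minimum condition within any radius on which optimality and the regularity assumptions hold.

We derive it from Theorem 4.1, a rule of arbitrary order that uses no second derivatives. Our conditions are necessary ones, and we do not claim that they contain the other results cited above.

Several ideas are borrowed. The curvature function is modeled on [GYZ22]. Its partial convexification follows the refined Euler–Lagrange inclusion of [LR94] and [Mor95]. Minima of a given radius are used as in [CdP10], and testing along sequences of a given order goes back to [LMO78]. Ekeland's principle is combined with a Euclidean penalty and diffuse needle variations as in first-order proofs [LY95]. The additional work is to carry the *value* of the penalty through the limit and to localize it in time.

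Section 2 defines the curvature terms, and section 3 compares the error bound with strong normality. The multiplier rules are proved in section 4. Section 5 contains three examples.

## 2. Auxiliary results

We write $B_\rho(v)$ for a closed ball and $\delta^*(\cdot|A)$ for the support function of $A$. For closed $A$ and $w\in A$, the proximal normal cone $N(w|A)$ consists of the vectors $\theta(y-w)$, where $\theta\ge0$ and $w$ is a point of $A$ nearest to $y$.

Let $\mathbf A=(A_j)$ be a sequence of nonempty closed sets. Denote by $\Gamma(\mathbf A)$ the set of cluster points of sequences $(w_j,\xi_j)$ with $w_j\in A_j$ and $\xi_j\in N(w_j|A_j)$. Define a cone $\mathcal N(\mathbf A)$ and the *lower support function* $E(\cdot|\mathbf A)$, with values in $[-\infty,\infty]$, by

$$\mathcal N(\mathbf A):=\operatorname{cl}\{\xi\mid (w,\xi)\in\Gamma(\mathbf A)\},\qquad \operatorname{epi}E(\cdot|\mathbf A):=\operatorname{cl}\{(\xi,q)\mid (w,\xi)\in\Gamma(\mathbf A),\ q\ge\langle\xi,w\rangle\}.$$

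We use limits of normals here, whereas [GYZ22] uses normals to the limit set.

Given a matrix $G$, a *$G$-decomposition* of $\xi$ is a finite convex combination $\xi=\sum\theta_i\xi_i$ in which $\xi_i\in\mathcal N(\mathbf A)$ and $G^T\xi_i=G^T\xi$ for every $i$. Let $\mathcal N_G(\mathbf A)$ be the set of vectors that have one. Put

$$E_G(\xi|\mathbf A):=\inf\Big\{\sum\theta_iq_i\ \Big|\ \xi=\sum\theta_i\xi_i\text{ is a $G$-decomposition},\ (\xi_i,q_i)\in\operatorname{epi}E(\cdot|\mathbf A)\Big\}.$$

Both functions are positively homogeneous, and $E_G\le E$.

**LEMMA 2.1.** (i) *If the $A_j$ are convex and $\operatorname{dist}(v,A_j)\to0$, then $E_G(\xi|\mathbf A)\ge\langle\xi,v\rangle$.*

(ii) *Let $A$ be a finite union of convex polyhedra, $v\in A$, $\varepsilon_j\downarrow0$, and $A_j=(A-v-\varepsilon_jd)/\varepsilon_j^2$. Let $C$ be the cone that agrees with $A-v$ near $0$. Then $\mathcal N(\mathbf A)$ is the limiting normal cone to $C$ at $d$ (empty if $d\notin C$), and $E(\cdot|\mathbf A)$ vanishes on it.*

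*Proof.* In case (i), $\langle\xi,v-w\rangle\le0$ on $\Gamma(\mathbf A)$. Closure and convex combinations preserve the resulting linear minorant.

In case (ii), $\Gamma(\mathbf A)$ is empty if $d\notin C$. Otherwise $C-d$ agrees near $0$ with a closed cone $C'$, and on each bounded set $A_j$ agrees with $C'$ for large $j$. Thus $\Gamma(\mathbf A)$ is the closure of the graph of $N(\cdot|C')$. On this graph $\langle\xi,w\rangle=0$, since $C'$ is a cone. $\square$

For state constraints, neighboring times interact. Let $\mathbf S=(S_j)$ be a sequence of set-valued maps on $[0,1]$. Localizing the admissible variations used in [PZ03], set

$$V(t):=\{v\mid\exists\rho>0:\ B_\rho(v)\subset S_j(t')\text{ whenever }j\ge1/\rho,\ |t'-t|\le\rho\},\qquad T(t):=\operatorname{cl}V(t),$$

$$\mathcal E(\mathbf S):=\operatorname{cl}\{(t,\zeta,q)\mid w\in T(t),\ \zeta\in N(w|T(t)),\ |\zeta|=1,\ q\ge\langle\zeta,w\rangle\}.$$

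Let $\mathcal M(\mathbf S)$ be the closure of the projection of $\mathcal E(\mathbf S)$ onto the variables $(t,\zeta)$. Its projection $I(\mathbf S)$ onto $[0,1]$ is the compact set of *contact times*. Let $\mathcal N(t|\mathbf S)$ be the convex cone generated by its section at $t$, and put

$$\mathbb E(t,\zeta|\mathbf S):=\inf\Big\{\sum\theta_iq_i\ \Big|\ \theta_i>0,\ (t,\zeta_i,q_i)\in\mathcal E(\mathbf S),\ \sum\theta_i\zeta_i=\zeta\Big\},$$

where the sums are finite.

We say that $S$ satisfies the *cone condition* along $\hat k$ if there are a continuous function $e$ and a number $\rho>0$ such that

$$w+\theta B_1(e(t))\subset S(t)\qquad\big(t\in[0,1],\ w\in S(t)\cap B_\rho(\hat k(t)),\ 0\le\theta\le\rho\big).\tag{2.1}$$

**LEMMA 2.2.** *Assume (2.1). Let $S_j=(S-k_j)/\gamma_j$, where $k_j\to\hat k$ uniformly, $\gamma_j\to0+$, and $\operatorname{dist}(0,S_j(t))\le C$ for all $t$ and large $j$. Then all $T(t)$ meet a fixed ball,*

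$$T(t)+\theta\operatorname{int}B_1(e(t))\subset V(t)\qquad(\theta>0),\tag{2.2}$$

*and $\langle\zeta,e(t)\rangle\le-1$ on $\mathcal M(\mathbf S)$.*

*Proof.* Given $N$, for large $j$ and all $t$ we have $w+\theta B_1(e(t))\subset S_j(t)$ whenever $w\in S_j(t)$, $|w|\le N$, and $0\le\theta\le N$. Taking $|w|\le C$ and $\theta=C+2$, and using the continuity of $e$, gives $(C+2)e(t)\in V(t)$.

The same inclusion gives (2.2) with $V(t)$ on the left. Passing to $T(t)$ does not change the sum with an open set. Finally, by (2.2), a unit proximal normal $\zeta$ to $T(t)$ satisfies $\langle\zeta,b\rangle\le0$ for all $b\in B_1(e(t))$. $\square$

We also use the fundamental theorem on Young measures [Bal00].

**LEMMA 2.3.** *Let $\nu$ be a finite measure on $[0,1]$, and let $(\xi_i,q_i)$ be measurable maps into the compact space $B_C(0)\times[-\infty,\infty]$. There are a subsequence and a measurable family of probability measures $\Pi_t$ such that*

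$$\int\psi(t)F(\xi_i(t),q_i(t))\,d\nu\to\int\psi(t)\int F\,d\Pi_t\,d\nu$$

*for all integrable $\psi$ and continuous $F$. For a.e. $t$, $\Pi_t$ is carried by the cluster points of $(\xi_i(t),q_i(t))$. If the negative parts $q_i^-$ are uniformly integrable, then $\iint q^-d\Pi_t\,d\nu<\infty$ and $\iint q\,d\Pi_t\,d\nu\le\liminf\int q_i\,d\nu$.*

Recall that in finite dimensions the mean of a probability measure lies in the convex hull of any set that carries it.

## 3. Uniform solvability criteria

Write $z=(x,u)$ and $|z|=|x|+|u|$. Fix an admissible pair $\hat z=(\hat x,\hat u)$. A hat denotes evaluation along it.

Suppose that $\hat g'=(\hat g_x,\hat g_u)$ is bounded and measurable and that, for a.e. $t$,

$$z\mapsto g(t,z)-\hat g'(t)z\quad\text{is $\omega(\rho)$-Lipschitz on }B_\rho(\hat z(t))\qquad(\rho>0).\tag{3.1}$$

Here $\omega:(0,\infty)\to[0,\infty]$ is nondecreasing and $\omega(0+)=0$. The *error bound with constant $K$* holds at $(t,x,u)$ if there is $u^\sharp$ with

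$$g(t,x,u^\sharp)\in Q(t),\qquad|u^\sharp-u|\le K\operatorname{dist}(g(t,x,u),Q(t)).\tag{3.2}$$

We call $u^\sharp$ a *correction of $u$ at $x$*. When it is uniform in the parameters, this property is known as Robinson stability [GM17].

Condition (i) below is the strong normality of [PZ03]. In it, $\operatorname{sel}_\infty$ denotes the set of bounded measurable selections.

**THEOREM 3.1.** *Under (3.1), each of the following conditions implies the next.*

(i) *We have $g=(g^1,g^2)$ and $Q(t)=Q^1(t)\times\{0\}$ with $Q^1(t)$ convex. There are $\tau>0$ and $d_1,\dots,d_l$ in the $L^\infty$-closure of the cone generated by $\operatorname{sel}_\infty(Q^1)-\hat g^1$ such that, for a.e. $t$ and all $\xi=(\xi^1,\xi^2)$,*

$$|\hat g_u^T(t)\xi|^2+\sum_i\big(\langle\xi^1,d_i(t)\rangle^+\big)^2\ge\tau|\xi|^2.$$

(ii) *There is $\tau>0$ such that, for a.e. $t$, $|\hat g_u^T(t)\xi|\ge\tau|\xi|$ whenever $w\in Q(t)\cap B_\tau(\hat g(t))$ and $\xi\in N(w|Q(t))$.*

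(iii) *There are $K,\rho>0$ such that (3.2) holds for a.e. $t$ and all $(x,u)\in B_\rho(\hat z(t))$.*

*Proof.* (i)$\Rightarrow$(ii). Take $\theta>0$ with $4l\theta^2\le\tau/2$. Choose $c_i>0$ and $y_i\in\operatorname{sel}_\infty(Q^1)$ with $\|d_i-c_i(y_i-\hat g^1)\|_\infty\le\theta$. If $\xi\in N(w|Q(t))$ and $|w-\hat g(t)|\le\theta/\max c_i$, convexity gives $\langle\xi^1,d_i(t)\rangle\le2\theta|\xi|$. Hence $|\hat g_u^T\xi|^2\ge\tau|\xi|^2/2$, which is (ii) with a new $\tau$.

(ii)$\Rightarrow$(iii). Choose $\rho$ so that $\omega(2\rho)\le\tau/4$ and $|g-\hat g|\le\tau/2$ on $B_{2\rho}(\hat z(t))$. Put $\psi(v)=\operatorname{dist}(g(t,x,v),Q(t))$. For $(x,u)$ near $\hat z(t)$, uniformly in $t$, we have $|x-\hat x(t)|\le\rho$ and $|u-\hat u(t)|+2\psi(u)/\tau<\rho$.

Let $u^\sharp$ minimize $\psi(v)+\frac\tau2|v-u|$ on $B_\rho(\hat u(t))$. Then $|u^\sharp-u|\le2\psi(u)/\tau$, so $u^\sharp$ is an interior point. Suppose $\psi(u^\sharp)>0$. Let $w\in Q(t)$ be nearest to $g(t,x,u^\sharp)$, and let $\xi$ be the corresponding unit normal. Then $|w-\hat g(t)|\le\tau$. Moving $u^\sharp$ at unit speed in the direction $-\hat g_u^T\xi$ decreases $|g-w|$ at a rate of at least $3\tau/4$. This contradicts minimality. $\square$

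*Remark* 3.1. Neither implication can be reversed. Condition (ii) holds for $g=u$ and any closed $Q(t)$. The constraint $(u,u)\in\{0\}$ satisfies (iii) but not (ii).

## 4. Main results

The functions in $(\mathcal{CP})$ are taken to be defined everywhere, with $f$ and $g$ Lebesgue$\times$Borel measurable. Let $r\in(0,\infty]$. An admissible pair $\hat z$ is a *regular minimum of radius $r$* if the following hold.

- **(H₁)** The functions $\ell$ and $a$ are strictly differentiable at $(\hat x(0),\hat x(1))$, and $k$ is continuous near the graph of $\hat x$. For some integrable function $L\ge1$, the maps $f/L$, $g$, and $k$ satisfy (3.1), the last one for every $t$. The derivatives $\hat f'/L$ and $\hat g'$ are bounded and measurable, and $\hat k_x$ is continuous.
- **(H₂)** The sets $R,Q(t),S(t)$ are closed, $Q$ is measurable, and $S$ satisfies (2.1).
- **(H₃)** For each $s\in(0,r)$ there are $\rho,K>0$ with the following properties on the tube $|x-\hat x(t)|\le\rho$, $|u-\hat u(t)|\le s$. For a.e. $t$, the maps $f/L$ and $g$ are $K$-Lipschitz in $z$, and (3.2) holds wherever $\operatorname{dist}(g,Q(t))\le\rho$. No admissible pair in the tube with $\|u-\hat u\|_1\le\rho$ costs less than $\hat z$.

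By Theorem 3.1, a weak local minimum satisfying (H₁), (H₂), and any of (i)–(iii) is a regular minimum of small radius. We put $d\nu=L\,dt$.

A *test sequence* consists of pairs $z_j=(x_j,u_j)\to\hat z$ uniformly, not necessarily admissible, and numbers $\gamma_j\to0+$ that satisfy (T₁)–(T₃) below. These conditions are stated in terms of

$$R_j=\frac{R-a[x_j]}{\gamma_j},\quad Q_j(t)=\frac{Q(t)-g(t,z_j(t))}{\gamma_j},\quad S_j(t)=\frac{S(t)-k(t,x_j(t))}{\gamma_j},\quad F_j=\frac{f(\cdot,z_j)-\dot x_j}{\gamma_j}.$$

The three sequences of sets are denoted by $\mathbf R$, $\mathbf Q(t)$, and $\mathbf S$.

- **(T₁)** $\limsup(\ell[x_j]-\hat\ell)/\gamma_j\le c$ for a real number $c$.
- **(T₂)** The numbers $\operatorname{dist}(0,R_j)$ and $\sup_t\operatorname{dist}(0,S_j(t))$ are bounded, and the functions $d_j(t):=\operatorname{dist}(0,Q_j(t))$ are uniformly $\nu$-integrable.
- **(T₃)** The measures $F_j\,dt$ converge weakly\* to a measure $\Theta$, and no weak\* cluster point of $|F_j|\,dt$ has an atom in $I(\mathbf S)$.

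A *multiplier for* $(\mathbf R,\mathbf Q,\mathbf S)$ consists of $\lambda\ge0$, a vector $\alpha$, a measurable $\varphi$ with $\varphi/L$ bounded, a vector Borel measure $\mu$, and a function $p$ of bounded variation. We require $\lambda+|\alpha|+\|\mu\|>0$ and

$$\alpha\in\mathcal N(\mathbf R),\qquad\varphi(t)\in\mathcal N_{\hat g_u(t)}(\mathbf Q(t))\ \text{ a.e.},\qquad\frac{d\mu}{d|\mu|}(t)\in\mathcal N(t|\mathbf S)\ \ |\mu|\text{-a.e.},\tag{4.1}$$

$$p^T(t)=\lambda\hat\ell_{x_1}+\alpha^T\hat a_{x_1}+\int_t^1(p^T\hat f_x+\varphi^T\hat g_x)\,d\tau+\int_{]t,1]}d\mu^T\hat k_x,\tag{4.2}$$

$$\lambda\hat\ell_{x_0}+\alpha^T\hat a_{x_0}+p^T(0)+\mu(\{0\})^T\hat k_x(0)=0,\tag{4.3}$$

and, for a.e. $t$,

$$p^T(t)\hat f_u(t)+\varphi^T(t)\hat g_u(t)=0,\tag{4.4}$$

$$p^T(t)f(t,\hat x(t),u)\ge p^T(t)\hat f(t)\quad\text{if }|u-\hat u(t)|<r,\ g(t,\hat x(t),u)\in Q(t).\tag{4.5}$$

Thus $\varphi(t)$ is a convex combination of limiting normals, *each of which* satisfies (4.4). The *curvature term* of a multiplier is

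$$\mathcal C:=E(\alpha|\mathbf R)+\int_0^1E_{\hat g_u(t)}\big(\varphi(t)\big|\mathbf Q(t)\big)\,dt+\int_{[0,1]}\mathbb E\Big(t,\frac{d\mu}{d|\mu|}(t)\Big|\mathbf S\Big)d|\mu|(t).$$

Its integrals are upper integrals, that is, infima of the integrals of integrable majorants. The lower bounds we need are the following.

- **(B)** The coordinate $q$ is bounded below on $\mathcal E(\mathbf S)$. Moreover, either $g(t,x,u)\equiv u$, or there is a nonnegative $c_Q\in L^1(\nu)$ with $E(\xi|\mathbf Q(t))\ge-c_Q(t)|\xi|$ for a.e. $t$ and all $\xi$.

The first part of (B) holds whenever the $S(t)$ are convex, since the $T(t)$ are then convex and meet a fixed ball.

**THEOREM 4.1.** *Let $\hat z$ be a regular minimum of radius $r$. For every test sequence there is a multiplier for $(\mathbf R,\mathbf Q,\mathbf S)$ with the following property. If (B) holds and $E(\alpha|\mathbf R)>-\infty$, then no term of $\mathcal C$ is $+\infty$, and*

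$$\lambda c+\int_{[0,1]}p^Td\Theta\ge\mathcal C.\tag{4.6}$$

*If $g\equiv u$, the middle integrand of $\mathcal C$ may be replaced by the larger of itself and $\sup\{\langle\varphi(t),v\rangle\mid\operatorname{dist}(v,Q_j(t))\to0\}$.*

*Proof.* Fix $s_0\in(0,r)$, and let $K_0$ be its constant in (H₃). In Steps 1–4 we also fix $\eta\in(0,1)$ and $s_0\le s<s'<r$, and we let $\rho,K$ be the constants for $s'$.

The index $j$ is large and often suppressed, and $o(1)$ refers to $j\to\infty$. Constants $C$ are independent of $j$. Constants $C_0$ are also independent of $\eta,s,s'$.

Let $C_p$ bound every solution of (4.2) for which $\lambda,|\alpha|,\|\mu\|,\|\varphi/L\|_{L^2(\nu)}\le1$. Put $C_1=2s'(C_pK+2)$ and $M=2C_1/(s'-s)$.

*Step 1. Penalization.* Define $D(z,z')=|x(0)-x'(0)|+\int|u-u'|\,d\nu$. Let $X$ be the set of solutions $z$ of $\dot x=f(t,x,u)$ with $\|u-\hat u\|_\infty\le s'$ and $D(z,\hat z)\le\rho'$. By Gronwall's inequality, we can take $\rho'\in(0,\rho]$ so small that each such initial value and control determine a trajectory in the tube. Then $(X,D)$ is complete.

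On $X$ define the continuous functions

$$W(x)=\sup_{|t-t'|\le\eta}\operatorname{dist}\big(\hat k_x(t)(x(t)-x_j(t))-\eta\gamma e(t),\ \gamma T(t')\big),$$

$$\Phi(z)=\Big[\big((\ell[x]-\hat\ell+\eta\gamma)^+\big)^2+\operatorname{dist}(a[x],R)^2+\int\operatorname{dist}(g(t,z),Q(t))^2d\nu+W(x)^2\Big]^{1/2},$$

$$J(z)=\Phi(z)+\eta D(z,z_j)+M\int(|u-\hat u|-s)^+d\nu.$$

Choose a measurable correction $u_j^\sharp$ of $u_j$ at $x_j$, so that $|u_j^\sharp-u_j|\le K_0\gamma d_j$. Since $(F_j)$ is bounded in $L^1$, the trajectory of $u_j^\sharp$ starting at $x_j(0)$ stays within $C\gamma$ of $x_j$. By (T₁), (T₂), and Lemma 2.2, $J\le C\gamma$ at this pair.

Ekeland's principle [Eke74] gives $\bar z\in X$ that satisfies $J(\bar z)\le C\gamma$ and minimizes $J+D(\cdot,\bar z)/j$. With $\Delta z=\bar z-z_j$ and $\bar\Phi=\Phi(\bar z)$, Gronwall's inequality yields

$$\bar\Phi+\|\Delta x\|_\infty+\int|\Delta u|\,d\nu\le C\gamma.\tag{4.7}$$

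In particular $D(\bar z,\hat z)\to0$, and $y:=\hat k_x\Delta x/\gamma$ is uniformly bounded.

We claim that $\bar\Phi>0$ for large $j$. If $\bar\Phi=0$, then $\bar z$ costs less than $\hat z$ and satisfies the endpoint and mixed constraints. It must therefore violate the state constraint at some $t_j$. By (H₁), this means $y(t_j)+o(1)\notin S_j(t_j)$.

If this happened infinitely often, we could assume $t_j\to t'$ and $y(t_j)\to v$. Since $W(\bar x)=0$, we would have $v-\eta e(t')\in T(t')$. Then $v\in V(t')$ by (2.2), a contradiction.

*Step 2. Approximate multipliers.* Let $w_R\in R$ be nearest to $a[\bar x]$. Let $w(t)\in Q(t)$ be nearest to $g(t,\bar z(t))$ and measurable in $t$. Set

$$\lambda=\frac{(\ell[\bar x]-\hat\ell+\eta\gamma)^+}{\bar\Phi},\qquad\alpha=\frac{a[\bar x]-w_R}{\bar\Phi},\qquad\xi=\frac{g(\cdot,\bar z)-w}{\bar\Phi},\qquad\varphi=L\xi.$$

Let $Z$ be the closure of the set of triples $(t,t',v)$ for which $|t-t'|\le\eta$ and $v\in T(t')$ is nearest to $y(t)-\eta e(t)$. This set is compact. On it, the continuous function $b=\gamma(y(t)-\eta e(t)-v)/\bar\Phi$ has maximal norm $W(\bar x)/\bar\Phi$. Let $Z_0$ be the set where this norm is attained. Put

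$$\Lambda(Y)=\lambda\hat\ell'[Y]+\alpha^T\hat a'[Y]+\int\varphi^T\hat g_xY\,dt,$$

$$P(t,u)=\frac{\operatorname{dist}(g(t,\bar x(t),u),Q(t))^2}{2\bar\Phi}+\eta|u-u_j(t)|+M(|u-\hat u(t)|-s)^+.$$

The remainders of $f/L$ and $g$ in (3.1) are $C$-Lipschitz on the tube. Near $\bar z(t)$, and between the points $\bar z(t)$, $(\bar x(t),u_j(t))$, and $z_j(t)$, they have the Lipschitz constant

$$\omega_j(t):=\min\big\{C,\ \omega\big(|\bar z(t)-\hat z(t)|+\|z_j-\hat z\|_\infty+1/j\big)\big\}.$$

By (4.7), $\omega_j\to0$ in measure, hence in $L^2(\nu)$.

Take $y_0\in\mathbb R^n$ and a control $u$ with $\|u-\hat u\|_\infty\le s'$. Put $D_0=|y_0|+\int|u-\bar u|\,d\nu$, and let

$$\dot Y=\hat f_xY+f(t,\bar x,u)-f(t,\bar x,\bar u),\qquad Y(0)=y_0.$$

We show that, with numbers $o_j\to0+$ independent of $(y_0,u)$,

$$\begin{aligned}\max_{Z_0}\langle b,\hat k_x(t)Y(t)\rangle&+\Lambda(Y)+\eta\big(|\Delta x(0)+y_0|-|\Delta x(0)|\big)\\&+\int\big(P(t,u)-P(t,\bar u)\big)d\nu+o_jD_0\ge0.\end{aligned}\tag{4.8}$$

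For $\theta\in(0,1)$, the indicators of $A_N=\bigcup_{i=0}^{N-1}[i/N,(i+\theta)/N]$ converge weakly\* to $\theta$. Let $z'$ have initial value $\bar x(0)+\theta y_0$, and control $u$ on $A_N$ and $\bar u$ elsewhere. With $j$ fixed, let first $N\to\infty$ and then $\theta\to0$. Eventually $z'\in X$, and $D(z',\bar z)=\theta D_0+o(\theta)$. Moreover,

$$|f(t,x',u')-f(t,\bar x,u')-\hat f_x(x'-\bar x)|\le L(\omega_j+C1_{A_N})|x'-\bar x|.$$

Gronwall's inequality gives

$$\|x'-\bar x-\theta Y\|_\infty\le C\|\omega_j\|_{L^1(\nu)}\theta D_0+o(\theta).$$

Now use $\Phi(z')-\bar\Phi\le(\Phi(z')^2-\bar\Phi^2)/(2\bar\Phi)$. Bound each distance in $\Phi(z')$ by the distance to the nearest point chosen for $\bar z$. The one exception is the mixed constraint on $A_N$, where we use

$$\operatorname{dist}(g(t,x',u),Q(t))^2\le\operatorname{dist}(g(t,\bar x,u),Q(t))^2+C|x'-\bar x|.$$

The last term has integral $O(\theta^2)$ over $A_N$.

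Expand the squares. Since $\lambda,|\alpha|,|b|,\|\xi\|_{L^2(\nu)}\le1$, the errors of linearization are at most $\theta D_0(C\|\omega_j\|_{L^2(\nu)}+o(1))+o(\theta)$. By compactness, only $Z_0$ contributes to the first-order change of the maximum over $Z$. Dividing $J(z')-J(\bar z)+D(z',\bar z)/j\ge0$ by $\theta$ and using convexity of the norm proves (4.8).

Without the maximum, the left side of (4.8) is a continuous function on $Z_0$. Consider all these functions, with arbitrary nonnegative constants added. Their closure in $C(Z_0)$ is convex, as one sees by mixing two controls on $A_N$ and its complement. By (4.8), it misses the open cone of negative functions. Separation lets us replace the maximum by the integral against one probability measure, for all $(y_0,u)$ at once.

Multiply that measure by $W(\bar x)/\bar\Phi$. Let $\pi$ be its image under

$$(t,t',v)\mapsto(t,t',\zeta,q),\qquad\zeta=b/|b|,\quad q=\langle\zeta,v\rangle,$$

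with $\pi=0$ if $W(\bar x)=0$. Define $\mu(A)=\int1_A(t)\zeta\,d\pi$. Then

$$\lambda^2+|\alpha|^2+\|\xi\|_{L^2(\nu)}^2+\|\pi\|^2=1,\tag{4.9}$$

and on the support of $\pi$,

$$|t-t'|\le\eta,\qquad(t',\zeta,q)\in\mathcal E(\mathbf S),\qquad q\le\langle\zeta,y(t)\rangle+\eta\|e\|_\infty.\tag{4.10}$$

Define $p$ by (4.2), so that $|p|\le C_p$. Let $b_0^T$ be the left side of (4.3). For every absolutely continuous $Y$, Fubini's theorem gives

$$\Lambda(Y)+\int d\mu^T\hat k_xY=\langle b_0,Y(0)\rangle+\int p^T(\dot Y-\hat f_xY)\,dt.\tag{4.11}$$

Insert this into the integrated form of (4.8), and assume $o_j\le\eta$. Taking $u=\bar u$, first with arbitrary $y_0$ and then with $y_0=-\Delta x(0)$, gives

$$|b_0|\le2\eta,\qquad\langle b_0,\Delta x(0)\rangle\le0.\tag{4.12}$$

Next take $y_0=0$. Let $u=\hat u+v$ on an arbitrary measurable set and $u=\bar u$ elsewhere, with $v$ in a countable dense subset of $B_{s'}(0)$. By continuity, for a.e. $t$ and all $u\in B_{s'}(\hat u(t))$,

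$$p^Tf(t,\bar x,\bar u)/L+P(t,\bar u)\le p^Tf(t,\bar x,u)/L+P(t,u)+o_j|u-\bar u|.\tag{4.13}$$

*Step 3. Pointwise estimates.* In (4.13), take for $u$ a correction of $\hat u(t)$ at $\bar x(t)$. This gives

$$\tfrac12\bar\Phi|\xi|^2+M(|\bar u-\hat u|-s)^+\le C_1.$$

Hence $|\bar u-\hat u|\le(s+s')/2$, and $\operatorname{dist}(g(t,\bar z),Q(t))=\bar\Phi|\xi|\to0$ uniformly.

A correction $u$ of $\bar u(t)$ at $\bar x(t)$ is therefore allowed in (4.13). It satisfies $|u-\bar u|\le K\bar\Phi|\xi|$, so

$$|\xi|\le2K(C_pK+2+M).$$

Let $O_j=\{t\mid|\bar u-\hat u|\le s_0/2\}$. The measure of its complement tends to zero. On $O_j$ we may use $K_0$, and the term with $M$ vanishes. Thus

$$|\xi|\le2K_0(K_0|p|+2\eta)\le C_0\quad\text{on }O_j.\tag{4.14}$$

Put $\kappa=\hat f_u^Tp/L+\hat g_u^T\xi$. For $t\in O_j$, take $u=\bar u+\theta v$ in (4.13), bound the distance by $|g-w(t)|$, and let $\theta\downarrow0$. We obtain

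$$\langle\kappa,v\rangle+\eta(|\Delta u+v|-|\Delta u|)+(o_j+C\omega_j)|v|\ge0.$$

Consequently, on $O_j$,

$$|\kappa|\le2\eta+C\omega_j,\qquad\langle\kappa,\Delta u\rangle\le(o_j+C\omega_j)|\Delta u|.\tag{4.15}$$

The curvature of the mixed constraint is carried by the function

$$q_Q:=\frac1\gamma\Big[\langle\xi,\hat g_x\Delta x\rangle-p^T\big(f(t,\bar x,\bar u)-f(t,\bar x,u_j)\big)/L\Big].$$

Let $\tilde w=(w-g(\cdot,z_j))/\gamma$. Then $\tilde w(t)\in Q_j(t)$ and $\xi(t)\in N(\tilde w(t)|Q_j(t))$. By (4.7), $\tilde w$ is bounded in $L^1(\nu)$. On $O_j$, (4.15) gives

$$\langle\xi,\tilde w\rangle\le\langle\xi,g(t,\bar z)-g(t,z_j)\rangle/\gamma\le q_Q+(o_j+C\omega_j)|\Delta z|/\gamma.$$

The last term tends to zero in measure, because $|\Delta z|/\gamma$ is bounded in $L^1(\nu)$.

For fixed $t$ and $N$, the pairs $(\tilde w(t),\xi(t))$ with $|\tilde w(t)|\le N$ are bounded, and their cluster points lie in $\Gamma(\mathbf Q(t))$. Also $\nu\{|\tilde w|>N\}\le C/N$. Therefore

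$$\operatorname{dist}\big((\xi(t),q_Q(t)),\operatorname{epi}E(\cdot|\mathbf Q(t))\big)\to0\quad\text{in measure}.\tag{4.16}$$

This distance is measurable, since graphs of limiting normal cones and outer limits preserve measurability [RW98, Theorems 14.20 and 14.26]. Similarly, with $q_R:=\langle\alpha,w_R-a[x_j]\rangle/\gamma$,

$$\operatorname{dist}\big((\alpha,q_R),\operatorname{epi}E(\cdot|\mathbf R)\big)\to0.\tag{4.17}$$

We must also exclude concentration of $q_Q^-$. If $g(t,\bar x,u)\in Q(t)$ and $|u-\hat u|\le s$, then (4.13) and $o_j\le\eta$ give

$$\gamma q_Q\ge\langle\xi,\hat g_x\Delta x\rangle-p^T\big(f(t,\bar x,u)-f(t,\bar x,u_j)\big)/L-2\eta|u-u_j|.\tag{4.18}$$

Taking a correction of $u_j(t)$ at $\bar x(t)$ yields

$$q_Q\ge-C_0d_j-C,\qquad\text{and}\qquad q_Q\ge-C_0d_j\ \text{ if }g\equiv u.\tag{4.19}$$

If (B) holds with a function $c_Q$, then $(q_Q+C_0c_Q)^-\to0$ in measure by (4.14) and (4.16). By (4.19) and Vitali's theorem,

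$$\int(q_Q+C_0c_Q)^-d\nu\to0.\tag{4.20}$$

*Step 4. The value inequality.* The definitions of $\lambda$ and $\alpha$, together with (T₁), (4.7), and (4.10), give

$$0\le\lambda(c+\eta)+\lambda\hat\ell'[\Delta x]/\gamma+o(1),\qquad q_R\le\alpha^T\hat a'[\Delta x]/\gamma+o(1),$$

$$\int q\,d\pi\le\frac1\gamma\int d\mu^T\hat k_x\Delta x+\eta\|e\|_\infty.$$

Add these inequalities and the integral of $q_Q$. Apply (4.11) with $Y=\Delta x$, and then (4.12). The expression multiplying $p^T/\gamma$ is

$$\Delta\dot x-\hat f_x\Delta x-f(t,\bar x,\bar u)+f(t,\bar x,u_j)=\gamma F_j+\big[f(t,\bar x,u_j)-f(t,z_j)-\hat f_x\Delta x\big].$$

The bracket is $o(\gamma)$ in $L^1$. Hence

$$q_R+\int q_Q\,d\nu+\int q\,d\pi\le\lambda c+\int p^TF_j\,dt+(1+\|e\|_\infty)\eta+o(1).\tag{4.21}$$

*Step 5. Passage to the limit.* Take $\eta_i\downarrow0$ and $s_i\uparrow r$, and apply Steps 1–4 with an increasing sequence $j=j(i)$. Choose $j(i)$ so large that:

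- every numerical quantity shown above to tend to zero is at most $\eta_i$, including $\|\bar x-\hat x\|_\infty$ and $\|\xi1_{O_j^c}\|_{L^2(\nu)}$;
- outside a set of $\nu$-measure $2^{-i}$, we have $t\in O_j$, and $C\omega_j$, $|\bar u-\hat u|$, and the distance in (4.16) are at most $\eta_i$.

Index the resulting objects by $i$. Almost every $t$ belongs to only finitely many of the exceptional sets.

Along a subsequence, $\lambda_i\to\lambda$, $\alpha_i\to\alpha$, and $\pi_i\to\pi$ weakly\*, with $q$ ranging over $[-\infty,\infty]$. We may also assume that $(\xi_i1_{O_{j(i)}},q_{Q,i})$ generates a Young measure $\Pi_t$. Let $\xi(t)$ be the mean of its first coordinate, and put $\varphi=L\xi$. Then $\varphi_i\to\varphi$ weakly in $L^1$.

Let $\sigma$ be the $t$-marginal of $\pi$, and let $\zeta(t)$ be the conditional mean of $\zeta$. Then $\mu_i\to\mu:=\zeta(\cdot)\sigma$ weakly\*. By (4.10), $\pi$ is carried by points with $t=t'$ and $(t,\zeta)\in\mathcal M(\mathbf S)$. Where $q$ is finite, these points also satisfy $(t,\zeta,q)\in\mathcal E(\mathbf S)$. Lemma 2.2 gives $\langle\zeta(t),e(t)\rangle\le-1$. So $d|\mu|=|\zeta(t)|\,d\sigma$ is equivalent to $\sigma$, and the third inclusion in (4.1) holds.

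Define $p$ by (4.2). Variation of constants shows that $p_i(t_i)\to p(t)$ whenever $t_i\to t$ and $\sigma(\{t\})=0$. It also expresses the left side of (4.3) through integrals over the whole of $[0,1]$, which converge. Thus (4.12) gives (4.3).

By (4.15) and (4.16), $\Pi_t$ is carried by pairs $(\xi',q)$ with

$$\xi'\in\mathcal N(\mathbf Q(t)),\qquad\hat g_u^T\xi'=-\hat f_u^Tp/L,\qquad q\ge E(\xi'|\mathbf Q(t))\ \text{ if $q$ is finite}.\tag{4.22}$$

Taking means proves (4.4) and the second inclusion in (4.1). The first follows from (4.17).

For (4.5), let $u$ be as stated there. By (H₃), applied with a fixed rational radius between $|u-\hat u(t)|$ and $r$, it has corrections at $\bar x_i(t)$ that converge to $u$. Insert them in (4.13) and let $i\to\infty$.

Suppose that $\lambda$, $\alpha$, and $\mu$ all vanish. Then $\lambda_i+|\alpha_i|+\|\pi_i\|\to0$. By (4.2), (4.14), and Gronwall's inequality, $p_i\to0$ uniformly. Hence $\xi_i\to0$ in $L^2(\nu)$, contrary to (4.9). We have therefore obtained a multiplier.

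It remains to prove (4.6). We may assume that the positive and negative parts of the components of $F_{j(i)}dt$ converge weakly\*. By (T₃), their limits do not charge the countable set of atoms of $\sigma$, which lies in $I(\mathbf S)$. The $p_i$ are uniformly bounded, and $p_i(t_i)\to p(t)$ whenever $t_i$ tends to a point $t$ outside that set. The extended continuous mapping theorem [Bil68, Theorem 5.5] gives $\int p_i^TF_{j(i)}dt\to\int p^Td\Theta$.

Now assume (B) and $E(\alpha|\mathbf R)>-\infty$. By (4.19) or (4.20), the functions $q_{Q,i}^-$ are uniformly integrable. The coordinate $q$ has a common lower bound on the supports of the $\pi_i$. Also $\liminf q_{R,i}\ge E(\alpha|\mathbf R)$. Lemma 2.3 and (4.21) yield

$$E(\alpha|\mathbf R)+\iint q\,d\Pi_t\,d\nu+\int q\,d\pi\le\lambda c+\int p^Td\Theta.$$

All three terms are thus finite. By (4.22), $L(t)\int q\,d\Pi_t$ majorizes the middle integrand of $\mathcal C$. The conditional mean of $q$ under $\pi$, divided by $|\zeta(t)|$, majorizes the last one. This proves (4.6).

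Finally, let $g\equiv u$ and $\operatorname{dist}(v,Q_j(t))\to0$. Insert points $u=u_j(t)+\gamma_j(v+o(1))\in Q(t)$ in (4.18). We get

$$\liminf_i q_{Q,i}(t)\ge-p^T\hat f_uv/L=\langle\varphi(t),v\rangle/L.$$

Hence $L(t)\int q\,d\Pi_t\ge\langle\varphi(t),v\rangle$ as well. $\square$

We now specialize to order two. Fix $\varepsilon_j\downarrow0$. Let $\delta z=(\delta x,\delta u)$, with $\delta x$ absolutely continuous and $\delta u\in L^2(\nu)$. From here on, $\mathbf R,\mathbf Q,\mathbf S$ denote the sequences

$$R_j=\frac{R-\hat a-\varepsilon_j\hat a'[\delta x]}{\varepsilon_j^2},\qquad Q_j=\frac{Q-\hat g-\varepsilon_j\hat g'\delta z}{\varepsilon_j^2},\qquad S_j=\frac{S-\hat k-\varepsilon_j\hat k_x\delta x}{\varepsilon_j^2}.\tag{4.23}$$

The arc $\delta z$ is *critical* if $\hat\ell'[\delta x]\le0$, $\delta\dot x=\hat f'\delta z$, and

$$\operatorname{dist}(0,R_j)+\sup_t\operatorname{dist}(0,S_j(t))+\int\operatorname{dist}(0,Q_j(t))\,d\nu=O(1).\tag{4.24}$$

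For each of the maps $\psi=\ell,a,f,g,k$, put $\psi_j=\varepsilon_j^{-2}\big(\psi(\hat z+\varepsilon_j\delta z)-\hat\psi-\varepsilon_j\hat\psi'\delta z\big)$. The arc is *regular* if:

- the limits $\hat\psi'':=\lim2\psi_j$ exist, almost everywhere for $f,g$ and uniformly for $k$;
- for some $\rho>0$ and large $j$, the functions $\chi_j=(|f_j|/L+|g_j|)1_{\{\varepsilon_j|\delta u|\le\rho\}}$ are uniformly $\nu$-integrable.

The second requirement holds for every $\delta u\in L^2(\nu)$ if $f/L$ and $g$ have bounded second derivatives in a tube.

A *corrector* is a sequence of controls $v_j$, bounded in $L^1(\nu)$, such that:

- $v_j\to0$ a.e. and $\varepsilon_j^2v_j\to0$ uniformly;
- the functions $\operatorname{dist}(\hat g_uv_j,Q_j(\cdot))$ are uniformly $\nu$-integrable;
- the measures $\hat f_uv_j\,dt$ converge weakly\* to a measure $\Theta_0$.

It is *compatible* if no weak\* cluster point of $|\hat f_uv_j|\,dt$ has an atom in $I(\mathbf S)$. Without a state constraint, every corrector is compatible. If $\operatorname{dist}(0,Q_j(\cdot))$ is uniformly integrable, then $v_j=0$ is a compatible corrector.

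**THEOREM 4.2.** *Let $\hat z$ be a regular minimum of radius $r$, and let $\delta z$ be a regular critical arc.*

(i) *A corrector exists along a subsequence of $(\varepsilon_j)$.*

(ii) *For every compatible corrector there is a multiplier for the sequences (4.23) with the following property. If these sequences satisfy (B) and $E(\alpha|\mathbf R)>-\infty$, then*

$$\Omega+2\int_{[0,1]}p^Td\Theta_0\ge2\,\mathcal C,\tag{4.25}$$

*where*

$$\Omega:=\lambda\hat\ell''+\alpha^T\hat a''+\int_0^1(p^T\hat f''+\varphi^T\hat g'')\,dt+\int_{[0,1]}d\mu^T\hat k''.$$

*The last assertion of Theorem 4.1 also applies.*

*Proof.* Since $\delta u\in L^2(\nu)$, there are $\rho_j\to0$ with $\rho_j\ge\sqrt{\varepsilon_j}$ such that, for $U_j=\{\varepsilon_j|\delta u|\le\rho_j\}$,

$$h_j:=\rho_j^{-1}|\delta u|^21_{U_j^c}\to0\quad\text{in }L^1(\nu).$$

Almost every $t$ lies in $U_j$ for large $j$. Off $U_j$ we have $|\delta z|/\varepsilon_j\le Ch_j$.

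(i) By the subsequence splitting lemma [AK06, section 5.2], a bounded sequence in $L^1$ has a subsequence that is uniformly integrable outside sets $A_j$ with $\sum\nu(A_j)<\infty$. Apply this to $\operatorname{dist}(0,Q_j(\cdot))$.

On $A_j\cap U_j$, let $\hat u+\varepsilon_j\delta u+\varepsilon_j^2v_j$ be a measurable correction of $\hat u+\varepsilon_j\delta u$ at $\hat x+\varepsilon_j\delta x$. Put $v_j=0$ elsewhere. Then $v_j\to0$ a.e., $\varepsilon_j^2v_j\to0$ uniformly, and $|v_j|\le K_0(\operatorname{dist}(0,Q_j)+\chi_j)$.

The function $\operatorname{dist}(\hat g_uv_j,Q_j)$ is at most $\chi_j+o(1)|v_j|$ on $A_j\cap U_j$, and at most $Ch_j$ off $U_j$. It is therefore uniformly integrable. A further subsequence gives $\Theta_0$.

(ii) Put

$$x_j=\hat x+\varepsilon_j\delta x,\qquad u_j=\hat u+\varepsilon_j1_{U_j}\delta u+\varepsilon_j^2v_j,\qquad\gamma_j=\varepsilon_j^2.$$

For $\psi=f,g$, write $\psi(t,z_j)=\hat\psi+\varepsilon_j\hat\psi'\delta z+\varepsilon_j^2(\hat\psi_uv_j+\tilde\psi_j)$. By (H₁), $\tilde\psi_j\to\frac12\hat\psi''$ a.e., and

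$$|\tilde f_j|/L+|\tilde g_j|\le\chi_j+o(1)|v_j|+Ch_j.$$

By Vitali's theorem, $\tilde f_j/L$ and $\tilde g_j$ converge in $L^1(\nu)$.

The three sequences of sets belonging to $(z_j,\gamma_j)$ are translates of (4.23). The translation vectors converge to $-\frac12\hat a''$, to $-\frac12\hat g''(t)$ a.e., and uniformly to the continuous function $-\frac12\hat k''$. Such translations preserve the cones in (4.1), the contact times, and (B). They add the corresponding linear forms to the curvature functions.

Hence $(z_j,\gamma_j)$ is a test sequence with $c=\frac12\hat\ell''$ and $\Theta=\frac12\hat f''dt+\Theta_0$, and (4.6) becomes (4.25). $\square$

**COROLLARY 4.1.** *Theorem 4.2 implies [PZ03, Theorem 4.1].*

*Proof.* Merge the equality constraints of [PZ03] into $a$ and $g$. Continuity of $k$ is implicit there, since $k(\cdot,x(\cdot))$ is treated as a continuous function. To get (H₁), choose radii decreasing to zero on which the remainder of $f$ has Lipschitz moduli $l_i$ with $\|l_i\|_1\le4^{-i}$, and take $L=1+|\hat f'|+\sum2^il_i$.

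The set of continuous selections of $S$ has an interior point $k_0$ [PZ03, section 2], say $B_\rho(k_0(t))\subset S(t)$. Convexity gives (2.1) with $e=2(k_0-\hat k)/\rho$. Theorem 3.1 gives (H₃) for small $r$.

For a convex set $\mathbf K$, the set $V(z,d|\mathbf K)$ of [PZ03] consists of those $v$ for which $z+\varepsilon d+\varepsilon^2(v+h)\in\mathbf K$ whenever $\varepsilon>0$ and $\|h\|$ are small. Take a regular critical arc in the sense of [PZ03]. By [PZ03, Theorems 2.1 and 2.2], the sets $V_R,V_Q,V_S$ of this type belonging to the three inclusions are nonempty.

Let $v_R,v_Q,v_S$ be elements of them, extended by zero in the equality components. For large $j$ we have $v_R\in R_j$, $v_Q(t)\in Q_j(t)$ a.e., and $v_S(t)\in S_j(t)\cap V(t)$ for all $t$. So the arc is regular and critical in our sense, with corrector zero. Lemma 2.1(i) and the convexity of $T(t)$ give (B), $E(\alpha|\mathbf R)>-\infty$, and

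$$\mathcal C\ge\alpha^Tv_R+\int\varphi^Tv_Q\,dt+\int v_S^T\,d\mu.$$

Therefore

$$\Omega\ge2\delta^*(\alpha|V_R)+2\delta^*(\varphi|V_Q)+2\delta^*(\mu|V_S).$$

By [PZ03, Theorems 2.3 and 2.4], this is the second-order inequality of that paper.

Next, $V(z,d|\mathbf K)+\theta(\mathbf K-z)\subset V(z,d|\mathbf K)$ for $\theta>0$. Indeed, with $\varepsilon'=\varepsilon/(1-\theta\varepsilon^2)$,

$$z+\varepsilon d+\varepsilon^2\big(v+\theta(y-z)+h\big)=(1-\theta\varepsilon^2)\big(z+\varepsilon'd+\varepsilon'^2(1-\theta\varepsilon^2)(v+h)\big)+\theta\varepsilon^2y.$$

Since the three support functions are finite, the multipliers are outward normals. By [PZ03, (2.2) and (2.5)], they are so pointwise.

Equations (4.3), (4.4), and (4.11) give

$$\lambda\hat\ell'[\delta x]+\alpha^T\hat a'[\delta x]+\int\varphi^T\hat g'\delta z\,dt+\int d\mu^T\hat k_x\delta x=0.$$

Every term and integrand here is nonpositive, so all vanish. These are the orthogonality relations of [PZ03]. Its absolutely continuous adjoint is $p(t)-\int_{]t,1]}\hat k_x^Td\mu$. $\square$

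The next case includes complementarity constraints.

**COROLLARY 4.2.** *In Theorem 4.2, let $R$ and each $Q(t)$ be finite unions of convex polyhedra, and let each $S(t)$ be convex. Then for every compatible corrector there is a multiplier with*

$$\Omega+2\int p^Td\Theta_0\ge2\int\mathbb E\Big(t,\frac{d\mu}{d|\mu|}(t)\Big|\mathbf S\Big)d|\mu|(t).$$

*The cones $\mathcal N(\mathbf R)$ and $\mathcal N(\mathbf Q(t))$ are those of Lemma 2.1(ii).*

*Proof.* By that lemma, (B) holds with $c_Q=0$, and the first two terms of $\mathcal C$ vanish. $\square$

## 5. Examples

The examples have no state constraint, and $\beta>0$ is a parameter. In each of them, (4.1)–(4.4) exclude $\lambda=0$, so we take $\lambda=1$.

**Example 5.1 (nonconvex curvature).** On $[0,1]$, minimize $x_3(1)$ subject to

$$\dot x_1=\dot x_2=0,\qquad\dot x_3=u-\beta x_1^2,\qquad x_2(0)=x_3(0)=0,$$

$$(x_1,x_2,u)\in Q:=\big\{y\ \big|\ y_3=\big||y_2|-y_1^2\big|\big\}.$$

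The cost equals $(1-\beta)x_1^2$, so the zero pair is optimal exactly when $\beta\le1$. The error bound holds because $Q$ is a locally Lipschitz graph.

For $\delta x=(1,0,0)$ and $\delta u=0$, we have $\Omega=-2\beta$ and

$$Q_j=\big\{w\ \big|\ w_3=\big||w_2|-(1+\varepsilon_jw_1)^2\big|\big\}.$$

Put $\psi(s)=\big||s|-1\big|$. Each $(w,\xi)\in\Gamma(\mathbf Q)$ has $w_3=\psi(w_2)$ and $\xi=\xi_3(0,-\theta,1)$, with $\theta$ between the one-sided derivatives of $\psi$ at $w_2$. Since $|\psi(w_2)-\theta w_2|\le1$, we get $E(\xi|\mathbf Q)\ge-|\xi_3|$.

Equation (4.4) gives $\varphi_3=-1$, and all vectors in a $\hat g_u$-decomposition share this component. Thus (4.25), with corrector zero, yields the exact condition $\beta\le1$.

The two obvious alternatives to $E_{\hat g_u}$ both fail. The limit of the $Q_j$ contains $(0,\pm1,0)$, so its support function is nonnegative. Using it would give the false condition $\beta\le0$. On the other hand, $E\le-1$ at all four vectors $(0,\pm1,\pm1)$. The full convex hull of $E$ is therefore $-\infty$ at every multiplier and gives no information.

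**Example 5.2 (complementarity).** On $[-1,1]$, minimize $x_2(1)$ subject to $x(-1)=0$, $x_1(1)=0$, and

$$\dot x_1=u_1,\qquad\dot x_2=u_1^2-\beta\big(u_2-1_{\{t>0\}}(x_1+t)\big),$$

$$(u_2,\ u_2-x_1-t)\in Q:=\{y\ge0\mid y_1y_2=0\}.$$

The constraint means $u_2=(x_1+t)^+$, and (3.2) holds with $K=1$. The pair $\hat x=0$, $\hat u=(0,t^+)$ satisfies (4.2)–(4.5) with $p=(0,1)$ for every $\beta$. Moreover, $\Omega=2\int\delta u_1^2\,dt\ge0$ in every direction.

Take $\delta x=(1-|t|,0)$ and $\delta u=(-\operatorname{sign}t,\ 1_{\{t>0\}}\delta x_1)$. This arc is critical, with corrector

$$v_j=\big(0,\ \varepsilon_j^{-2}(t+\varepsilon_j(1+t))^+1_{\{t<0\}}\big).$$

The measure $\Theta_0$ is the mass $(0,-\beta/2)$ at $t=0$. Corollary 4.2 gives the necessary condition $4-\beta\ge0$.

This threshold is exact. If $\|u_1\|_\infty\le\rho<1$, then $x_1+t$ has slope at least $1-\rho$, so

$$\int_{-1}^1\big((x_1+t)^+-1_{\{t>0\}}(x_1+t)\big)dt\le\frac{x_1(0)^2}{2(1-\rho)}.$$

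Since $\int u_1^2\,dt\ge2x_1(0)^2$, the pair is a weak local minimum for every $\beta<4$.

**Example 5.3 (convex data).** On $[-1,1]$, minimize $x_2(1)$ subject to $x_2(-1)=0$ and

$$\dot x_1=0,\qquad\dot x_2=u-1_{\{t>0\}}(x_1+t)-\beta x_1^2,\qquad u\ge0,\quad u\ge x_1+t.$$

For small $x_1$ the least cost is $(\frac12-2\beta)x_1^2$. So $\hat x=0$, $\hat u=t^+$ is a weak local minimum exactly when $\beta\le\frac14$.

Strong normality holds here. However, the criticality conditions of [PZ03] force $\delta u=1_{\{t>0\}}\delta x_1$ and $\delta x_1^2=O(|t|)$ on one side of $0$. Only the zero arc remains, and the conclusion of that theorem holds for every $\beta$.

Condition (4.24) admits $\delta x=(1,0)$, $\delta u=1_{\{t>0\}}$, with corrector $v_j=\varepsilon_j^{-2}(t+\varepsilon_j)^+1_{\{t<0\}}$. Inequality (4.25) reads $-4\beta+1\ge0$, which is exact. Thus Theorem 4.2 is strictly stronger even for convex data, and the term with $\Theta_0$ cannot be omitted.
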